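# An error threshold for the information in simple hierarchical structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A critical Galton–Watson tree with geometric offspring law and independent types is written as a text, with one letter on entering a vertex and one on leaving it. Each letter then mutates independently. We prove a phase transition for the resulting stationary source. For brackets of at least two colours, and for RNA-type pairing of at least three letters, there is a critical mutation rate strictly between 0 and 1. Below it, $n$ letters have entropy $hn+c\sqrt n+O(\log n)$ with $c>0$, and the text determines the change in depth over $n$ letters up to $o(\sqrt n)$. From the critical rate on, the $\sqrt n$ term is absent. For every type law on a finite alphabet, and all mutation rates close enough to 1, past and future share only finitely much information and the depth cannot be recovered. The main tool is a multiscale contraction, in $L^4$, for conditional expectations given a concatenation of random words.

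## 1. Introduction

A hierarchy is seldom stored as a tree. A document with nested tags is a string of characters. An RNA molecule is a string of bases whose nested pairing is not recorded anywhere. Such strings are also copied with errors. How many bits does the corrupted string cost, and does it still contain the hierarchy?

When the tree itself is observed, its cost is given by the asymptotic equipartition property (AEP) of Doku-Amponsah [7] for multitype Galton–Watson trees. That result rests on the large deviation principle of Dembo, Mörters and Sheffield [6], and on the fact that the probability of a tree is a product over its vertices. A mutated string has exponentially many possible trees, and its probability is a sum over all of them. The first-order AEP survives, because the source is stationary and ergodic. We show that the next term in the entropy has a phase transition.

Two lines of earlier work are close to ours. The first concerns entropies of the form $hn+c\sqrt n$, a form that goes back to Hilberg's study of English [11]; see also [3]. For coloured brackets without noise, the square root comes from the unmatched brackets. This is the mechanism in the spin chains of Movassagh and Shor [14]. Gopalakrishnan [10] obtains transitions there by biasing the bracket process. In our model the law of the tree stays fixed and only the noise varies.

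The second line concerns the folding of random RNA. Bundschuh and Hwa [2] argued, from perturbation theory and a two-replica calculation, that weak sequence disorder leaves a *molten phase* in which it has no effect at large scales. Lässig and Wiese [13] studied the freezing of this phase by field theory. These arguments are not rigorous, and they treat sequences with independent letters, whereas our sequence is generated by a hidden fold. Our question also differs from the transition in ensembles of random grammars [4], and from reconstruction on trees [8], where the shape of the tree is known.

We keep two examples in mind.

- **Tagged documents.** Each vertex has a colour and writes an opening and a closing bracket of that colour.
- **Base pairing.** Each vertex writes a base and later its complement. Nothing marks a base as opening or closing. This is a minimal version of the stochastic grammars used for RNA [17].

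The core result is Theorem 2.2, which establishes a molten phase whenever the pairing is weak. The obvious approaches to it fail. Any positive density of perfectly recognizable pairs would reveal the depth, so we cannot compare the noise with an erasure of pairs. A second-moment comparison with independent letters fails too, because short pairs already make the two laws singular. We therefore work by induction on the scale.

### 1.1 A model for hierarchical texts

Let $\mathcal A$ be an alphabet of $q$ letters. A *pair law* is a probability measure $K$ on $\mathcal A^2$. We write $\mu_+$ and $\mu_-$ for its first and second marginals.

Consider a planar Galton–Watson tree in which a vertex has $j$ children with probability $2^{-j-1}$. Give the non-root vertices independent types $(x,y)$ with law $K$. Walk around the tree, writing $x$ on entering a vertex and $y$ on leaving it. Equivalently, use the grammar with rule $T\to\emptyset$ of probability $\frac12$ and rules $T\to xTyT$ of probability $\frac12K(x,y)$.

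All our results concern the stationary text seen from a typical letter of a large tree. It is defined as follows.

- Let $(S_i)_{i\in\mathbb Z}$ be a simple random walk with $S_0=0$. Step $i$ is $S_i-S_{i-1}$. The walk records the depth in the tree.
- Pair each up-step with the first later down-step that returns to its starting level.
- Give the pairs $i<j$ independent letters $(Y_i,Y_j)$ with law $K$.

Only the text $Y=(Y_i)_{i\in\mathbb Z}$ is observed. Write $W_n=Y_1\cdots Y_n$, let $\Pi_n$ be its law and $H_n$ its entropy in nats, and put $h=\lim H_n/n$. Since $Y$ is stationary and ergodic, $-\frac1n\log\Pi_n(W_n)\to h$ almost surely.

We measure how much of the hierarchy is visible in the text by
$$\rho=\lim_{n\to\infty}\frac1n\,\mathbb E\big(\mathbb E[S_n\mid Y]\big)^2\in[0,1].$$
Existence of this limit is part of each assertion about it. If $\rho=1$, the text determines $S_n$ up to $o(\sqrt n)$. If $\rho=0$, no estimator is asymptotically better in mean square than guessing zero.

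### 1.2 A model for mutations

Each letter, independently, is kept with probability $\theta$ and otherwise replaced by a uniform letter. The mutation rate is $1-\theta$. The result is again a text of the above kind, with pair law
$$K_\theta(x,y)=\theta^2K(x,y)+\frac{\theta(1-\theta)}q\big(\mu_+(x)+\mu_-(y)\big)+\frac{(1-\theta)^2}{q^2}.\tag{1.1}$$

For *coloured brackets*, $K$ is uniform on the matching pairs of brackets. For *base pairing*, $K(x,y)=q^{-1}1\{y=\bar x\}$, where $x\mapsto\bar x$ is an involution of $\mathcal A$.

Section 2 states the results. In Section 3 we first treat the square-root term, then carry out the induction in Subsections 3.3–3.9, and finally derive the threshold.

## 2. Statement of main results

### 2.1 The error threshold

**Theorem 2.1.** *Let $K$ be a pair law on $q$ letters, and consider the text with pair law $K_\theta$. There is a continuous nondecreasing function $\kappa$ on $[0,1]$, with $\kappa(0)=0$, such that*
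$$H_n=hn+\kappa(\theta)\sqrt{2n/\pi}+O(\log n).$$
*Put $\theta_c=\max\{\theta:\kappa(\theta)=0\}$.*

*(i) There is an absolute constant $c>0$ such that, for $\theta\le c/q$, we have $0\le H_n-hn\le1$ for all $n$, and $\rho\le\frac12$. If also $\mu_+=\mu_-$, then $\rho=0$. In particular $\theta_c\ge c/q$.*

*(ii) If $\theta>\theta_c$, then $\rho=1$.*

*(iii) We have $\theta_c<1$ for brackets of at least two colours, and for base pairing with $q\ge3$.*

**Interpretation.** For $\theta>\theta_c$, coding the text in separate blocks of $n$ letters wastes an amount of order $\sqrt n$ per block. For small $\theta$, the waste per block is bounded.

**Mutations in a folded sequence.** Take base pairing with $q=4$. Then $\rho=0$ on an interval of positive values of $\theta$, and $\rho=1$ on an interval of values below 1. Two-letter correlations give no sign of this change. For $j\ge1$,
$$\mathbb P\{Y_0=x,Y_j=y\}-q^{-2}=\theta^2\big(K(x,y)-q^{-2}\big)\,\mathbb P\{0\text{ is paired with }j\},$$
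which is of order $j^{-3/2}$ along odd $j$ for every $\theta>0$.

### 2.2 The two phases

The next two theorems concern a general pair law. We write $I$ for mutual information.

**Theorem 2.2.** *There are absolute constants $\varepsilon_0,\delta,C>0$ with the following property. Suppose that, for some strictly positive probability vector $\mu$,*
$$\Big|\frac{K(x,y)}{\mu(x)\mu(y)}-1\Big|\le\varepsilon\le\varepsilon_0\qquad\text{for all }x,y.\tag{2.1}$$

*(i) The past and the future satisfy $I\big((Y_i)_{i\le0};(Y_i)_{i\ge1}\big)\le C\varepsilon^2$.*

*(ii) We have $\mathbb E(\mathbb E[S_n\mid Y])^2=\rho n+O(n^{1-\delta})$ with $\rho\le\frac12$. Moreover, $\rho=0$ if and only if $\mu_+=\mu_-$.*

**Theorem 2.3.** *For every pair law $K$ there is $\kappa(K)\ge0$, continuous in $K$, such that*
$$H_n=hn+\kappa(K)\sqrt{2n/\pi}+O(\log n).$$
*If $\kappa(K)>0$, then $\rho=1$.*

*Remark.* For $c/q<\theta\le\theta_c$ we prove only that $H_n-hn=O(\log n)$, and we do not determine $\rho$. We do not compute $\theta_c$. The proofs use the geometric offspring law and the independence of the types.

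## 3. Proof of main results

### 3.1 Ladder words and some useful facts

The letter $C$ denotes absolute constants. The *distance* between two laws is the total variation norm $\|P-P'\|\in[0,2]$, and their *common mass* is $1-\frac12\|P-P'\|$. For measures on words, $*$ is the convolution induced by concatenation. Let $\mathcal F_n$ be generated by the steps and letters up to time $n$.

Let $\tau_a$ be the first time $n\ge0$ with $S_n=-a$. Define the *ladder words* and their last letters by
$$U_t=Y_{\tau_{t-1}+1}\cdots Y_{\tau_t},\qquad \sigma_t=Y_{\tau_t}.$$
Step $\tau_t$ is paired with a step at a time $\le0$, whose letter we call $z_t$. All other steps after time 0 are paired among themselves. This has the following consequences.

- The words $U_t$ are i.i.d., and the text after $\tau_a$ is a fresh copy of $Y_1Y_2\cdots$.
- The letter $\sigma_t$ has law $\mu_-$. It is independent of the steps and of the other letters of $U_t$.
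- The $z_t$ are i.i.d. with law $\mu_+$, and the future depends on $\mathcal F_0$ only through $z=(z_t)$.

For an integer interval $B$, let $V_B$ be the concatenation of the words $U_t$, $t\in B$, *with the boundaries between them erased*. Put $V_a=V_{[1,a]}$. Let $P_a$ be its law and $P_a^z$ its law given $z$. Thus $P_{a+b}=P_a*P_b$.

The formula $p_a(n):=\mathbb P\{\tau_a=n\}=\frac an\mathbb P\{S_n=-a\}$ and Kolmogorov's inequality give
$$p_a(n)\le C\min\{a^{-2},an^{-3/2}\},\qquad \mathbb P\{\tau_a>n\}\le\frac{Ca}{\sqrt{n+1}},\qquad \mathbb P\{\tau_a\le n\}\le\frac n{a^2}.\tag{3.1}$$
Since $p_a$ is unimodal on its parity class,
$$\|\operatorname{law}(\tau_a+2j)-\operatorname{law}(\tau_a)\|\le Cj/a^2.\tag{3.2}$$
By the local limit theorem there is $c_0>0$ such that the laws of $\tau_a$ and $\tau_{3a}$ have common mass at least $2c_0$, for all $a\ge1$.

For given $n$ let $\alpha=-\min_{[0,n]}S$, so that $\tau_\alpha\le n<\tau_{\alpha+1}$. A time $i$ is one of the $\tau_a$ with probability at most $C(i+1)^{-1/2}$. Hence $\mathbb P\{n-\tau_\alpha=j\}\le C(j+1)^{-1/2}(n-j+1)^{-1/2}$. For $\lambda\ge1$ we obtain
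$$\mathbb P\{\alpha\le x\}\le\frac{C(x+1)}{\sqrt n},\qquad \mathbb P\big\{\alpha>\lambda\sqrt n\ \text{ or }\ n+1-\tau_\alpha<n/\lambda^2\big\}\le\frac C\lambda.\tag{3.3}$$

To *reveal* a variable means to add it to the conditioning. This can only increase the $L^p$ norm of a conditional expectation. Finally, if $|X|\le M$, then
$$\|\mathbb E[X|Z]\|_2^2=\sup_{|g|\le M}\mathbb E\big[2Xg(Z)-g(Z)^2\big],\qquad \mathbb E\operatorname{Var}(X|Z)=\inf_{|g|\le M}\mathbb E\big(X-g(Z)\big)^2.\tag{3.4}$$
So both quantities change by at most $4M^2t$ when the law of $(X,Z)$ is moved by a distance $t$.

### 3.2 Proof of Theorem 2.3

Write $\iota(X;Z)=\log\frac{P(X,Z)}{P(X)P(Z)}$, so that $\mathbb E\,\iota(X;Z)=I(X;Z)$. For a discrete variable $J$,
$$\iota(X;Z\mid J)-\iota(X;Z)=\log\frac{P(J\mid X,Z)\,P(J)}{P(J\mid X)\,P(J\mid Z)}.$$
Therefore
$$\mathbb E\,|\iota(X;Z\mid J)-\iota(X;Z)|\le4H(J).\tag{3.5}$$
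We also use $H(J)\le C+2\,\mathbb E\log(1+J)$ for integer-valued $J\ge0$, and $\mathbb E\log\tau_m\le C\log(m+1)$.

Let $V_m^-=U_m^-\cdots U_1^-$ be the text from the position of $z_m$ up to time 0. The pairs $(U_t^-,U_t)$ are i.i.d., and the two words of a pair are independent given $z_t$. Put $\iota_m=\iota(V_m^-;V_m)$ and $I_m=\mathbb E\,\iota_m\le m\log q$.

**Lemma 3.1.** *There is $\kappa=\kappa(K)$, continuous in $K$, with $|I_m-\kappa m|\le C\log(m+1)$ and $\mathbb E|\iota_m-\kappa m|=o(m)$.*

**Proof.** Given the lengths of $V_m^-$ and $V_m$, the pair $(V_{m+n}^-,V_{m+n})$ splits into two independent pairs. By (3.5),
$$|I_{m+n}-I_m-I_n|\le C\log(m+1).$$
Thus $|I_{jm}/(jm)-I_m/m|\le Cm^{-1}\log(m+1)$ for all $j,m$. It follows that $I_m/m$ is Cauchy, and that its limit satisfies the first bound.

In the same way, cutting $\iota_m$ into $\lfloor m/b\rfloor$ independent copies of $\iota_b$ and one shorter piece costs at most $C(m/b)\log(b+1)$ in $L^1$. Apply the law of large numbers and let $b\to\infty$ to get the second bound.

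The length of each of $V_m^-,V_m$ is independent of the other word. So $I_m$ is the average of the mutual informations conditional on both lengths. These are continuous in $K$ and bounded by $m\log q$. Hence $I_m$ is continuous, and so is the uniform limit $\kappa$. ∎

**Lemma 3.2.** *Let $\iota$ be the information density between the texts in $(-k,0]$ and $(0,l]$, and let $N$ be the number of pairs with one end in each interval. Then*
$$\mathbb E\,\iota=\kappa\,\mathbb EN+O(\log(k+l)),$$
*and $(\iota-\kappa N)/\sqrt{k+l}\to0$ in probability as $k+l\to\infty$.*

**Proof.** We have $N=\max\{m:|V_m^-|\le k,\ |V_m|\le l\}$. Let
$$J=\big(N,\ |V_N^-|,\ |V_N|,\ |U_{N+1}^-|,\ |U_{N+1}|,\ z_{N+1}\big).$$
As $N\le k$, we have $H(J)=O(\log(k+l))$.

Given $J$, four objects are independent: the pair $(V_N^-,V_N)$, the word $U_{N+1}^-$, the word $U_{N+1}$, and the i.i.d. sequence of later pairs. At most one of the two intervals reaches these later pairs. So, given $J$, the information density between the two intervals is $\iota(V_N^-;V_N\mid J)$.

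On $\{N<M\}$ this equals $\iota(V_M^-;V_M\mid J)-\iota'_{M-N-1}$, where $\iota'$ is computed from the later pairs. By (3.5), on that event,
$$\iota=\iota_M-\iota'_{M-N-1}+(\text{a term of }L^1\text{ norm }O(\log(k+l))).$$
Taking $M=k+1$ and using Lemma 3.1 gives the first claim. For the second, take $M=\lceil\lambda\sqrt{k+l}\,\rceil$, use Lemma 3.1 and (3.3), and let $\lambda\to\infty$. ∎

Let $u_n$ be the expected number of up-steps in $[1,n]$ that are paired beyond $n$. Then $u_n=\mathbb E(S_n-\min_{[0,n]}S)=\sqrt{2n/\pi}+O(1)$. For $k=l=n$ we have $\mathbb EN=2u_n-u_{2n}$ and $\mathbb E\,\iota=2H_n-H_{2n}$. So $e_n=H_n-hn-\kappa u_n$ satisfies $2e_n-e_{2n}=O(\log n)$. Since $e_n=o(n)$,
$$e_n=\sum_{j\ge0}2^{-j-1}\big(2e_{2^jn}-e_{2^{j+1}n}\big)=O(\log n).$$

Now suppose $\kappa>0$, and fix an integer $\Lambda\ge2$. For $i\in\{0,n\}$, the number of pairs joining $(-\Lambda n,i]$ to $(i,\Lambda n]$ is
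$$N_i=S_i-\max\Big\{\min_{[-\Lambda n,i]}S,\ \min_{[i,\Lambda n]}S\Big\}.$$
By Lemma 3.2, a function of the text estimates $N_i$ with error $o(\sqrt n)$ in probability. We have $N_n-N_0=S_n$ whenever the minimum of $S$ on $[0,n]$ exceeds its minima on $[-\Lambda n,0]$ and on $[n,\Lambda n]$. The probability of this tends to 1 as $\Lambda\to\infty$, uniformly in $n$. Since $S_n^2/n$ is uniformly integrable, truncating the estimator gives $\mathbb E\operatorname{Var}(S_n\mid Y)=o(n)$. Thus $\rho=1$. ∎

### 3.3 The induction hypothesis

From here to Subsection 3.9 we assume (2.1) with $\varepsilon\le\frac1{10}$. Then
$$K(x,y)=\mu_+(x)\mu_-(y)\big(1+k(x,y)\big),$$
where $|k|\le4\varepsilon$ and $k$ has mean zero in each variable.

For a subset $A$ of an interval $B$, define
$$G_B(A)=\sup\Big\|\,\mathbb E\Big[\prod_{t\in A}f_t(\sigma_t)\Bigm|V_B\Big]\Big\|_4^2,\qquad \Xi_a=\sum_{\emptyset\ne A\subset[1,a]}(4\varepsilon)^{2|A|}\,G_{[1,a]}(A).$$
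The supremum is over functions with $|f_t|\le1$ and mean zero under $\mu_-$. Revealing the boundary between adjacent intervals $B,B'$ gives
$$G_{B\cup B'}(A\cup A')\le G_B(A)\,G_{B'}(A'),\qquad 1+\Xi_{a+b}\le(1+\Xi_a)(1+\Xi_b).\tag{3.6}$$

Treating $z$ as a fixed parameter, we have
$$\frac{dP_a^z}{dP_a}(V_a)=\sum_{A\subset[1,a]}\mathbb E\Big[\prod_{t\in A}k(z_t,\sigma_t)\Bigm|V_a\Big].\tag{3.7}$$
For each value of $V_a$ the terms are orthogonal functions of $z$, as in second-moment arguments for directed polymers [1]. Consequently
$$\mathbb E\int\Big(\frac{dP_a^z}{dP_a}-1\Big)^2dP_a\le\Xi_a.\tag{3.8}$$

Put $\hat S_n=\mathbb E[S_n\mid W_n]$ and $v_n=\mathbb E\hat S_n^2/n$. The text read backwards has the transposed pair law. It has the same $v_n$, and we write $\Xi'_a$ for its version of $\Xi_a$. Our induction is on
$$\eta(L)=\varepsilon+\max_{a\le L}\,(\Xi_a+\Xi'_a)+\max_{2^j\le L^2}v_{2^j}.$$
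Each lemma below also applies to the backward text.

The plan is as follows. If $\eta(L)$ is small, the text hides both the number of ladder words and their positions, at all scales up to $L$. Averaging over these two unknowns gives a contraction, which bounds $\Xi_a$ by $C\varepsilon^2$. A further argument controls $v_n$. Together they allow us to double $L$.

**Convention.** In Subsections 3.4–3.6, $\Lambda$ is an arbitrary fixed constant. The symbol $o(1)$ denotes a quantity that tends to zero as $\eta(L)\to0$, uniformly in the alphabet, in $K$, in $L$, and in the lengths allowed by the statement.

### 3.4 Approximate independence

**Lemma 3.3.** *For $a\le\Lambda L$ and $n\le\Lambda L^2$,*
$$\mathbb E\|P_a^z-P_a\|=o(1),\qquad \mathbb E\big\|\operatorname{law}(W_n,S_n\mid\mathcal F_0)-\operatorname{law}(W_n,S_n)\big\|=o(1).$$
*For this it is enough that $\max_{a\le L}\Xi_a\to0$.*

**Proof.** The first claim follows from (3.6) and (3.8).

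For the second, $(W_n,S_n)$ is a function of $\alpha$, of $V_\alpha$, and of the steps and letters in $(\tau_\alpha,n]$. On $\{\alpha=a\}$, conditioning on $z$ multiplies the law of these data by $dP_a^z/dP_a$. Discard the event in the second part of (3.3), whose probability does not depend on $z$. On what remains, $\mathbb P\{\alpha=a\mid V_a\}\le C\lambda/\sqrt n$ by (3.1). The expected distance is therefore at most
$$C/\lambda+C\lambda^2\max_{a\le\lambda\sqrt n}\mathbb E\|P_a^z-P_a\|.$$
Choose $\lambda$ large and apply the first claim. ∎

By stationarity, the texts and increments of any fixed number of disjoint blocks, each of length at most $\Lambda L^2$, are within distance $o(1)$ of being independent across blocks.

**Lemma 3.4.** *For $r\le\Lambda L$ and $j\le n\le\Lambda r^2$,*
$$\mathbb E\,\big|\mathbb P\{\tau_r\le j\mid W_n\}-\mathbb P\{\tau_r\le j\}\big|=o(1).$$

**Proof.** The left side increases with $n$, so take $n=\lfloor\Lambda r^2\rfloor$. Consider any sequence of parameters with $\eta(L)\to0$. Given the steps, $W_n$ has density between $(1-\varepsilon)^n$ and $(1+\varepsilon)^n$ with respect to $\mu^{\otimes n}$. This settles the case of bounded $r$. Passing to a subsequence, we may assume that $r\to\infty$ and that $j/n$ converges.

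Cover $[1,n]$ by blocks of length $g\le L^2$, where $g$ is a power of two. Let $n/g\to\infty$ so slowly that, by Lemma 3.3, the block texts and increments are within distance $o(1)$ of i.i.d. copies of $(W_g,S_g)$. By Donsker's theorem, $\{\tau_r\le j\}$ differs with probability $o(1)$ from the event $E$ that the walk is at or below $-r$ at the end of some block before time $j$.

In the i.i.d. model, draw two conditionally independent copies of the increments given the text. The resulting pairs of increments are i.i.d. and centred. They have variances $g$, covariance $gv_g=o(g)$, and fourth moments at most $3g^2$. By the invariance principle for triangular arrays, the two rescaled walks converge to independent Brownian motions.

The variance of $\mathbb P\{E\mid\text{text}\}$ is the covariance of the indicators of $E$ for these two walks, so it tends to zero. By (3.4) the same holds in the original model. ∎

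### 3.5 The number of ladder words is hidden

Call $s$ *good* if $P_s$ and $P_{2s}$ have common mass at least $c_0$. The next lemma is a quantitative form of the zero–two argument of Ornstein and Sucheston [15].

**Lemma 3.5.** *If $s$ is good, then $\|P_r-P_{r+s}\|\le C\sqrt{s/r}$ for all $r\ge1$.*

**Proof.** Choose a measure $\nu\le P_s\wedge P_{2s}$ of mass $c_0$, and put $M=\frac12(P_0+P_s)$. Since $P_{2s}\ge\nu$ and $P_{2s}\ge\nu*P_s$, we have $P_{2s}=\nu*M+\nu'$ with $\nu'\ge0$. The measure $M$ commutes with every $P_a$. So, for $r\ge2s$,
$$P_r=\nu*P_{r-2s}*M+\nu'*P_{r-2s}.$$
Iteration gives $P_r=\sum_jQ_j*M^{*j}$, where the masses of the measures $Q_j\ge0$ are binomial with parameters $\lfloor r/2s\rfloor$ and $c_0$. Expanding in powers of $P_s$ shows that $\|M^{*j}*(P_0-P_s)\|\le2/\sqrt{j+1}$. Now average over $j$. ∎

Let $\tilde P_r=\sum_np_r(n)\Pi_n$. This is the law of the text read for an independent time distributed as $\tau_r$.

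**Lemma 3.6.** *For $1\le d\le r\le\Lambda d$ and $d\le\Lambda L$,*
$$\|P_{r+d}-\tilde P_r*P_d\|=o(1).\tag{3.9}$$
*Moreover, once $\eta(L)$ is small enough, every even $s\le\Lambda L$ is good.*

**Proof.** We may assume $\Lambda\ge3$. Fix $\gamma\in(0,c_0]$. We show by induction on $d$ that the distance in (3.9) is at most $\gamma$. This bound for $r=d$ and $r=3d$ implies that $2d$ is good, because $\tilde P_d$ and $\tilde P_{3d}$ have common mass at least $2c_0$. So in the inductive step all even $s<2d$ are good.

Fix a small $\zeta>0$. Let $g$ be the largest even integer not exceeding $\max\{2,\zeta^4d^2\}$. Fix $x\equiv r\pmod2$, and let $X$ be the first time in $x+g\mathbb Z$ that is at least $\tau_r$. Except with probability $\zeta^2$, the walk stays within $\zeta d$ of $-r$ between $\tau_r$ and $X$. In that case $V_{r+d}=W_XV'$, where $V'$ consists of $d+s$ ladder words started at time $X$. Here $s=S_X+r$ is even and $|s|\le\zeta d$.

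We make three replacements.

1. Given the steps, the letters still waiting for a partner at time $X$ are i.i.d. with law $\mu_+$. By Lemma 3.3 we may replace the law of $V'$ given $\mathcal F_X$ by $P_{d+s}$, at cost $o(1)$.
2. By Lemma 3.5 we may replace $P_{d+s}$ by $P_d$, at cost $C\sqrt\zeta$.
3. We replace the law of $W_X$ by $\sum_j\mathbb P\{X=j\}\Pi_j$. Values $X>Md^2$ cost at most $C\Lambda/\sqrt M$, for a large constant $M$. There are at most $CM\zeta^{-4}$ other values $j$. Since $\{X=j\}=\{j-g<\tau_r\le j\}$, each of them costs $o(1)$ by Lemma 3.4.

Finally, average over the admissible residues $x$. Then $X$ is $\tau_r$ plus an independent even number smaller than $g$. By (3.2), its law is within $C\zeta^4$ of that of $\tau_r$.

The total distance is at most $C\sqrt\zeta+C\Lambda/\sqrt M+o(1)$. Choose $\zeta$, then $M$, and then $\eta(L)$, all independently of $d$, to make this at most $\gamma$. ∎

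### 3.6 A contraction in $L^4$

Let $B^{+D}$ denote the interval $B$ extended by $D$ on each side. We extend $(U_t)$ to a two-sided i.i.d. sequence where necessary.

The first averaging is over the index of a word. It gives an analogue, for concatenations, of the maximal correlation bound for sums in [5].

**Lemma 3.7.** *Let $|B|=b$ and $m=2^J$, and suppose that $2^jb$ is good for $0\le j<J$. Let $F$ be a mean-zero function of $V_B$, and put $\bar F=\mathbb E[F\mid V_{B^{+4mb}}]$. Then*
$$\|\bar F\|_2^2\le\frac Cm\|F\|_2^2,\qquad \|\bar F\|_4^4\le\frac C{m^2}\|F\|_2^4+\frac C{m^3}\|F\|_4^4.$$

**Proof.** For each $j<J$ take $J-j$ *switches* of size $s=2^jb$. Their total size $\Sigma$ is at most $2mb$. A switch has an independent fair bit $\omega$, a left piece of $s(1+\omega)$ ladder words, and a right piece of $s(2-\omega)$ ladder words.

Partition $B^{+2\Sigma}$ into all the left pieces, then $\Sigma/b+1$ middle pieces of $b$ words each, then all the right pieces. Whatever the bits are, $B$ is one of the middle pieces. The number of middle pieces before it is
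$$T=\Big(\Sigma-\sum_{\text{switches}}s\omega\Big)\Big/b.$$
Reveal the concatenated word of each piece. The middle words are i.i.d. with law $P_b$, and are independent of the switches.

The two words of a switch have law $P_s\otimes P_{2s}$ or $P_{2s}\otimes P_s$, according to its bit. These laws have common mass at least $c_0^2$. So we may generate the switch as follows. With probability $c_0^2$, independently of the bit, it is declared *blank*, and its words are drawn from a law that does not depend on the bit.

Reveal which switches are blank. Reveal all bits, except that of the first blank switch of each size. If $J'$ sizes have a blank switch, then $T$ is now uniform on $2^{J'}$ distinct values. Hence the conditional expectation of $F$ is an average of $2^{J'}$ independent copies of $F$. Moreover,
$$\mathbb E\,8^{J-J'}=\prod_{i=1}^J\big(1+7(1-c_0^2)^i\big)\le C.$$
An average of $N$ independent copies of $F$ has second moment $\|F\|_2^2/N$, and fourth moment at most $3\|F\|_2^4/N^2+\|F\|_4^4/N^3$. Both bounds follow. ∎

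A decay of order $1/m$ is not summable. For functions controlled in $L^4$, we improve it by averaging over the position of the word in the text.

**Lemma 3.8.** *Fix a sufficiently large power of two $m$. Let $b=|B|$ be even, with $m^2\le b\le L$. If $F$ is a mean-zero function of $V_B$ with $\|F\|_4\le1$, then*
$$\big\|\mathbb E[F\mid V_{B^{+4mb}}]\big\|_2^2\le Cm^{-17/16}+o(1),$$
*where $C$ does not depend on $m$.*

**Proof.** *Truncation.* Put $\lambda=m^{1/4}$, and define
$$E=\{|V_B|\le\lambda b^2,\ |F|\le\lambda\},\qquad F'=(F-\mathbb E[F\mid E])\,1_E.$$
Then $\mathbb P(E^c)\le C\lambda^{-1/2}\le\frac12$. The function $F'$ has mean zero, $|F'|\le2\lambda$, and
$$\|F-F'\|_2^2\le9\,\mathbb E[F^21_{E^c}]\le C\lambda^{-1/4}.$$
By Lemmas 3.6 and 3.7, $F-F'$ contributes at most $C\lambda^{-1/4}/m=Cm^{-17/16}$. It remains to treat $F'$. By (3.4), a change of law of size $t$ costs at most $16\lambda^2t$.

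*Replacing the surroundings.* Put $d=2\lceil b/m^2\rceil$ and $r=4mb-d$. Apply (3.9) on both sides of $B$. Up to distance $o(1)$, the observed word is
$$Z^-\,V'\,V_B\,Z^+\,V'',$$
where the five factors are independent, $Z^\pm$ have law $\tilde P_r$, and $V',V''$ have law $P_d$. Let $X^\pm=|Z^\pm|$. Reveal $V''$ and discard it. We may regard $V'V_BZ^+$ as the first $\tau_{d+b}+X^+$ letters of one text, with $B=(d,d+b]$.

Let $n=2\lceil\lambda b^2\rceil$, and reveal whether $E_1=\{\tau_{d+b}\le n\}$ occurs. We have $\mathbb P(E_1)\ge\frac12$. Off $E_1$, the function $F'$ vanishes unless $\tau_d>\lambda b^2$, which has probability at most $C/m^2$. So $E_1^c$ contributes at most $C\lambda^2/m^2$, and $|\mathbb E[F'\mid E_1]|\le C\lambda/m^2$.

Now condition on $E_1$, so that $F'$ is $\mathcal F_n$-measurable. We make four further changes.

1. Replace the reading time $\tau_{d+b}+X^+$ by $n+X^+$. By (3.2), the distance is at most $C\lambda/m^2$.
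2. Replace the $X^+$ letters after time $n$ by an independent text. By Lemma 3.3, the distance is $o(1)$. We may then replace $F'$ by $g(W_n)=\mathbb E[F'\mid W_n,E_1]$ without changing its conditional expectation.
3. Replace the law of $W_n$ given $E_1$ by $\Pi_n$. By Lemma 3.4, the distance is $o(1)$. In particular $|\int g\,d\Pi_n|\le C\lambda/m^2+o(1)$.
4. Replace the three independent texts, of lengths $X^-,n,X^+$, by consecutive pieces of a single text. By Lemma 3.3, the distance is $o(1)$.

In changes 2 and 4 we used that $X^\pm/L^2$ is tight for fixed $m$.

*Averaging over the position.* We now observe $W_{X^-+n+X^+}$, where $X^\pm$ are independent of the text. The variable to be estimated is $g(Y_{X^-+1}\cdots Y_{X^-+n})$. Let $\tilde X$ be a conditionally independent copy of $X^-$ given $X^-+X^+$. The squared norm of the conditional expectation is
$$\mathbb E\big[g(Y_{X^-+1}\cdots Y_{X^-+n})\,g(Y_{\tilde X+1}\cdots Y_{\tilde X+n})\big].$$
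By Lemma 3.3, disjoint windows contribute at most $(\int g\,d\Pi_n)^2+o(1)$. By (3.1), the windows overlap with probability at most
$$2n\sum_t\max_sp_r(s)p_r(t-s)\le\frac{Cn}{r^2}\sum_t\max_{s\ge t/2}p_r(s)\le\frac{C\lambda}{m^2}.$$
Altogether $F'$ contributes at most $C\lambda^3/m^2+o(1)=Cm^{-5/4}+o(1)$. ∎

Lemma 3.8 passes from $L^4$ to $L^2$ with a gain, and Lemma 3.7 leads back to $L^4$. Put $\beta=1.01$.

**Lemma 3.9 (Contraction).** *There is an absolute constant $\eta_0>0$ such that the following holds when $\eta(L)\le\eta_0$. Every even $s\le L$ is good. If $|B^{+D}|\le L$ and $F$ is a mean-zero function of $V_B$, then*
$$\big\|\mathbb E[F\mid V_{B^{+D}}]\big\|_4^2\le C\Big(\frac{|B|}{|B|+D}\Big)^\beta\|F\|_4^2.$$

**Proof.** Let $\|F\|_4=1$, and first let $|B|$ be even and at least $m^2$. For $\eta(L)$ small enough, depending on $m$, Lemma 3.8 gives a conditional expectation $F_1$ with $\|F_1\|_2^2\le Cm^{-17/16}$ and $\|F_1\|_4\le1$. Apply Lemma 3.7 to $F_1$, with $m^3$ in place of $m$. The result $F_2$ satisfies
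$$\|F_2\|_4^2\le C\big(m^{-6-17/8}+m^{-9}\big)^{1/2}\le Cm^{-65/16}.$$
The interval has grown symmetrically by the factor $R=(8m+1)(8m^3+1)\le81m^4$. Since $65/16>4\beta$, we can fix $m$ so large that $\|F_2\|_4^2\le R^{-\beta}$. We then fix $\eta_0$.

For general $B$ the claim is trivial if $D\le2m^2$. Otherwise add at most $m^2$ words to make the length even and at least $m^2$. Then repeat the step above for as long as the interval fits in $B^{+D}$. ∎

### 3.7 Summing over patterns

We split a set $A$ recursively at large gaps, in the spirit of the multiscale counting of Fröhlich and Spencer [9].

**Lemma 3.10.** *Suppose that $\eta(L)\le\eta_0$ and that $\varepsilon$ is below an absolute constant. Then $\Xi_a\le C\varepsilon^2$ for $a\le L$. The sets $A$ that meet $(d,a-d]$ contribute at most $Cd^{1-\beta}$ to $\Xi_a$.*

**Proof.** Let $A=\{t_1<\dots<t_n\}\subset B=[1,a]$. Its gaps are $d_i=t_{i+1}-t_i$ for $0\le i\le n$, where $t_0=0$ and $t_{n+1}=a+1$. Define
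$$\Gamma(B,A)=G_B(A)\Big(\frac{d_0d_1\cdots d_n}{a+1}\Big)^\beta,$$
and let $\Gamma_n$ be its maximum over $a\le L$ and $|A|=n$. We claim that $\Gamma_n\le C^n$.

Put $w=t_n-t_1+1$. If both $d_0$ and $d_n$ exceed $w$, shrink $B$ to the interval $B^-$ whose end gaps equal $w$. By Lemma 3.9,
$$G_B(A)\le C\Big(\frac w{\min\{d_0,d_n\}}\Big)^\beta G_{B^-}(A).$$
Since $d_0d_n/(a+1)\le\min\{d_0,d_n\}$, this gives $\Gamma(B,A)\le C\,\Gamma(B^-,A)$. So, at the cost of a constant factor, we may assume that one end gap, say $d_0$, is at most $w$. For $n=1$ this shows $\Gamma_1\le C$.

Let $n\ge2$, and write $j_*=\min\{j,n-j\}$. The interior gaps sum to at least $w/2$, and $\sum_{j=1}^{n-1}j_*^{-2}<4$. So some $j$ has $d_j\ge w/(8j_*^2)$. Cut $B$ in the middle of this gap into $B_1$ and $B_2$. The two new end gaps are at least $d_j/2$, and $|B_1|+1\le2w$. By (3.6),
$$\Gamma(B,A)\le\Gamma_j\,\Gamma_{n-j}\Big(\frac{8w}{d_j}\Big)^\beta.$$
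Hence $\Gamma_n\le C_1\max_jj_*^4\,\Gamma_j\Gamma_{n-j}$, with $C_1$ absolute. Since $nj_*\le2j(n-j)$, the numbers $\gamma_n=16C_1n^4\Gamma_n$ satisfy $\gamma_n\le\max_j\gamma_j\gamma_{n-j}$. Thus $\gamma_n\le\gamma_1^n$, which proves the claim.

The largest gap is at least $(a+1)/(n+1)$, and it is determined by the other gaps. Summing over its location and over those other gaps gives
$$\sum_{|A|=n}G_B(A)\le C^n(n+1)^{1+\beta}\Big(\sum_{i\ge1}i^{-\beta}\Big)^n\le C_2^n,$$
with $C_2$ absolute. If $A$ has a point in $(d,a-d]$, there is a gap of length at least $d/n$ on each side of that point. One of these is not the chosen largest gap, so the sum over such $A$ is at most $C_3^n\,d^{1-\beta}$, with $C_3$ absolute. Multiply by $(4\varepsilon)^{2n}$ and sum over $n$. ∎

### 3.8 Control of the visible part of the depth

When $\mu_+\ne\mu_-$, single letters carry information about the steps, and $v_n$ does not tend to zero. We must show that it cannot build up from scale to scale. This requires errors that are summable over dyadic scales. Put $\delta=10^{-5}$.

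**Lemma 3.11.** *Under the assumptions of Lemma 3.10, for all $n\le n'$,*
$$\big\|\mathbb E[S_n\mid W_{n'},\mathcal F_0]-\mathbb E[S_n\mid W_{n'}]\big\|_2\le C\sqrt n\,\big(n^{-\delta}+(n'/L^2)^\delta\big).$$

**Proof.** Put
$$\lambda=\min\Big\{n^{1/10000},\ \frac L{2\sqrt{n'}}\Big\},\qquad d=\lceil n^{1/10}\rceil,\qquad w=\lceil n^{3/10}\rceil.$$
We may assume that $\lambda$ exceeds any given absolute constant, since otherwise the claim is trivial.

Partition the nonnegative integers into classes $\{\bar a,\bar a+2,\dots,\bar a+2(w-1)\}$. Let $\bar\alpha$ be the least element in the class of $\alpha$, and put $\bar S=S_n+\alpha-\bar\alpha$. Then $|\bar S-S_n|\le2w$.

Let $\mathbb P'$ be the law under which the letters $\sigma_t$, $t>d$, are redrawn from $\mu_-$ independently of everything else. We first show that
$$\text{the laws of }(z,W_{n'},\bar S)\text{ under }\mathbb P\text{ and }\mathbb P'\text{ are within distance }C/\lambda.\tag{3.10}$$

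*Reduction to a fixed index.* Write $V'_a=U_{a+2}\cdots U_{a+1+L}$. Let $e$ consist of the steps and letters of $U_{\alpha+1}$, apart from its last letter. The data $(z,\bar\alpha,V_\alpha,e,\sigma_{\alpha+1},V'_\alpha)$ determine $\bar S$. They determine $W_{n'}$ unless $|V'_\alpha|<n'$, which has probability at most $n'/L^2\le1/\lambda$.

By (3.3) we may, at cost $C/\lambda$, restrict to
$$\sqrt n/\lambda\le\bar\alpha\le\lambda\sqrt n,\qquad n+1-|V_\alpha|\ge n/\lambda^2.$$
All indices in the remaining classes are at most $L$.

For deterministic $a$, let $Q_a$ and $Q'_a$ be the laws of $(z,V_a,\sigma_{a+1},V'_a)$ under $\mathbb P$ and $\mathbb P'$. Given $V_a=v$, summing over $e$ produces the weight $\mathbb P\{\tau_1>n-|v|\}\le C\lambda/\sqrt n$, which does not depend on $a$. So the distance in (3.10) is at most
$$\frac C\lambda+C\lambda^2\max_{\text{classes}}\Big\|\frac1w\sum_{a\in\text{class}}(Q_a-Q'_a)\Big\|.\tag{3.11}$$

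*Comparison within a class.* We modify $Q_a$ in three steps.

1. In each of $V_a$ and $V'_a$, redraw all the letters $\sigma_t$ except the first $d$ and the last $d$. This deletes from (3.7) the terms whose set $A$ meets the middle of the interval. By orthogonality and Lemma 3.10, the cost is at most $Cd^{(1-\beta)/2}$.

2. The *head* $U_1\cdots U_{a-d}$ now has conditional law $P_d^z*P_{a-2d}$. Replace it by $P_d^z*P_{\bar a-2d}$, where $\bar a$ is the least element of the class. By Lemma 3.5, the cost is at most $C(w\lambda/\sqrt n)^{1/2}$.

3. Given $z$, the *tail* $(U_{a-d+1}\cdots U_a,\ \sigma_{a+1},\ V'_a)$ is independent of the head. Let $\ell_a$ be its density with respect to $P_d\otimes\mu_-\otimes P_L$. By (3.7) and Lemma 3.10, $\ell_a$ has bounded second moment. For each fixed tail it has mean 1 over $z$, and it depends only on a set of $3d+1$ coordinates of $z$, which is translated along with $a$. So $\ell_a-1$ is orthogonal to all but $Cd^2$ of the functions $\ell_{a'}-1$. After averaging over the class, we may therefore replace the law of the tail by $P_d\otimes\mu_-\otimes P_L$, at cost $Cd/\sqrt w$.

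Applying step 2 alone to $Q'_a$ leads to the same final law. So the maximum in (3.11) is at most $Cn^{-1/2000}$, and (3.10) follows.

*Conditional variances.* Put $\phi(n,n')=\mathbb E\operatorname{Var}(S_n\mid W_{n'})$. Truncating $\bar S$ at $\pm\lambda^{1/4}\sqrt n$ gives a variable within $C\lambda^{-1/4}\sqrt n$ of $S_n$ in $L^2$. By (3.4) and (3.10), the values of $\mathbb E\operatorname{Var}(S_n\mid W_{n'},z)$ under $\mathbb P$ and $\mathbb P'$ differ by at most $Cn\lambda^{-1/4}$.

Under $\mathbb P'$, reveal everything up to time $\tau_d$. What follows is a fresh text, independent of $z$. So the value under $\mathbb P'$ is at least
$$\mathbb E\big[\phi(n-\tau_d,n'-\tau_d);\ \tau_d\le n/\lambda\big].$$
An estimator that ignores the first $g$ steps and letters shows that
$$\sqrt{\phi(n,n')}\le\sqrt{\phi(n-g,n'-g)}+\sqrt g.$$
Also $\mathbb P\{\tau_d>n/\lambda\}\le C/\lambda$. Combining these bounds, under $\mathbb P$ we have
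$$\phi(n,n')-\mathbb E\operatorname{Var}(S_n\mid W_{n'},z)\le Cn\lambda^{-1/4}.$$
The left side is the square of the norm in the lemma. ∎

### 3.9 Proof of Theorem 2.2

Let $\Delta_n$ be the larger, over the two reading directions, of
$$n^{-1/2}\big\|\mathbb E[S_n\mid W_n,\mathcal F_0]-\hat S_n\big\|_2.$$

Split $[1,n+m]$ into blocks of lengths $n$ and $m$. Let $S',S''$ be their increments, and let $\hat S',\hat S''$ be the conditional means given the text of the respective block. Then
$$\|\hat S_{n+m}-\hat S'-\hat S''\|_2\le\Delta_n\sqrt n+\Delta_m\sqrt m.$$
The increment of either block is independent of the text of the other. Taking the inner product with $S_{n+m}=S'+S''$ therefore gives
$$\big|(n+m)v_{n+m}-nv_n-mv_m\big|\le\sqrt{n+m}\,\big(\Delta_n\sqrt n+\Delta_m\sqrt m\big).\tag{3.12}$$
In particular $|v_{2n}-v_n|\le2\Delta_n$.

*Closing the induction.* We have $v_1\le C\varepsilon^2$ and $\eta(1)\le C\varepsilon$. Suppose that $\eta(L)\le\eta_0$. By Lemma 3.10 and (3.6), $\Xi_a+\Xi'_a\le C\varepsilon^2$ for all $a\le2L$.

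Lemma 3.3, together with (3.4) and a truncation of $S_n/\sqrt n$, now gives $\Delta_n\le\omega(\varepsilon)$ for $n\le2L^2$. Here $\omega$ is a universal function with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Using Lemma 3.11 as well,
$$\max_{2^j\le4L^2}v_{2^j}\le C\varepsilon^2+2\sum_{2^j\le2L^2}\min\Big\{\omega(\varepsilon),\ C2^{-j\delta}+C(2^j/L^2)^\delta\Big\}\le C\varepsilon^2+C\sqrt{\omega(\varepsilon)}.$$
The last step bounds a minimum by a geometric mean and sums two geometric series.

These bounds do not depend on $L$. So there is an absolute $\varepsilon_0$ such that $\eta(2L)\le\eta_0$ whenever $\varepsilon\le\varepsilon_0$. By induction, $\eta(L)\le\eta_0$ for every $L$. We may assume $\eta_0\le\frac12$.

*Part (i).* The word $W_a$ is a prefix of $V_a$. By (3.8) and Jensen's inequality,
$$I\big((Y_i)_{i\le0};W_a\big)\le I(z;V_a)\le\log(1+\Xi_a)\le C\varepsilon^2.$$
Let $a\to\infty$.

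*Part (ii).* Letting $L\to\infty$ in Lemma 3.11 gives $\Delta_n\le Cn^{-\delta}$. Hence $v_{2^j}=\rho+O(2^{-j\delta})$ for some $\rho\le\frac12$. Applying (3.12) along the binary expansion of $n$ gives $nv_n=\rho n+O(n^{1-\delta})$.

Next let $L\to\infty$ and then $n'\to\infty$ in Lemma 3.11. This shows that $\mathbb E[S_n\mid Y]$ is within $Cn^{1/2-\delta}$ of $\mathbb E[S_n\mid Y_1,Y_2,\dots]$ in $L^2$. Reading backwards, the latter is within $\Delta_n\sqrt n$ of $\hat S_n$. The stated asymptotics follow.

Suppose $\mu_+=\mu_-$. We use the symmetry behind Pitman's theorem [16]. The steps in $[1,n]$ that are not paired within $[1,n]$ consist of $a$ down-steps followed by $b$ up-steps. Replace them by $b$ down-steps followed by $a$ up-steps. This involution preserves the internal pairs, and hence the conditional law of $W_n$. It changes the sign of $S_n$. Thus $\hat S_n=0$, and $\rho=0$.

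Suppose $\mu_+\ne\mu_-$. Choose $f$ with mean $\pm1$ under $\mu_\pm$, and put $T=\sum_{i=1}^nf(Y_i)$. Given the steps, $T$ has mean $S_n$ and variance $O(n)$. So $\mathbb E[TS_n]=n$ and $\mathbb ET^2=O(n)$. The Cauchy–Schwarz inequality gives $\rho>0$. ∎

### 3.10 Derivation of Theorem 2.1

Put $\kappa(\theta)=\kappa(K_\theta)$. Theorem 2.3 gives the expansion of $H_n$, the continuity of $\kappa$, and part (ii). For $\theta'<\theta$, the text at $\theta'$ is obtained by further independent mutation of the text at $\theta$. By the data processing inequality, each $I_m$ is nondecreasing in $\theta$, and hence so is $\kappa$. At $\theta=0$ we have $I_m=0$.

By (1.1), $|q^2K_\theta(x,y)-1|\le2q\theta+q^2\theta^2$. So Theorem 2.2 applies, with $\mu$ uniform, when $\theta\le c/q$ and $c$ is small enough. Since $H_n-hn=I((Y_i)_{i\le0};W_n)$, part (i) follows.

For (iii), by continuity it suffices to show that $\kappa(1)>0$. For brackets of $r\ge2$ colours, each of $V_m^-$ and $V_m$ determines the colours of the $m$ pairs joining them. So $I_m=m\log r$.

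For base pairing, evaluate words in the group generated by $\mathcal A$ with relations $x\bar x=1$. Its Cayley graph is the $q$-regular tree. Internal pairs cancel, so $V_m$ evaluates to $\sigma_1\cdots\sigma_m$, and $V_m^-$ evaluates to its inverse. Hence $I_m$ is at least the entropy of this product, which is the position of a simple random walk on the tree after $m$ steps. By Kesten [12], that walk has spectral radius $2\sqrt{q-1}/q$, so each position has probability at most $(2\sqrt{q-1}/q)^m$. Therefore
$$\kappa(1)\ge\log\frac q{2\sqrt{q-1}}>0\qquad\text{for }q\ge3.$$
This completes the proof. ∎
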